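\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\QQ}{\mathbb{Q}}

\title{Network error correction with limited feedback: a fractional upper bound and the capacity of four-node networks with one feedback link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-error communication over acyclic networks with unequal link capacities when an adversary controls $z$ links. Yang, Ho and Huang bounded the capacity by a sum that counts certain feedback links across a cut at their full capacity, and attained this bound on a family of four-node networks. We show that if the attacked forward links can be split into $k$ groups that meet a budget condition and conditions on their order in the network, then the feedback links they feed need only be counted with weight $1/k$. The earlier bound is the case $k=1$, and the gain can approach a factor of $z$. We then determine the capacity of the four-node network with one feedback link, for every $z$, any number of forward links and all positive integer link capacities. For $z\ne2$ it is the minimum of four known bounds. For $z=2$ a fifth bound is needed, in which the feedback link has weight $1/2$.
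\end{abstract}

\section{Introduction}
Network error correction began with the work of Yeung and Cai~\cite{yc1,yc2} on networks of unit-capacity links. If an adversary controls $z$ links at unknown locations, the capacity of such a network is its minimum cut less $2z$, and linear codes achieve it.

Kim, Ho, Effros and Avestimehr~\cite{kim} showed that with unequal link capacities, linear codes no longer suffice and links that cross a cut backwards can raise the capacity. They gave cut-set bounds and attained them on four-node networks whose feedback links are large enough. Kosut, Tong and Tse~\cite{ktt} studied adversarial nodes and introduced polytope codes. Much later work concerns adversaries confined to a prescribed set of links. That problem is as hard as multiple-unicast network coding~\cite{hlk}, and its one-shot version is studied in~\cite{bkr,hkkr}.

The closest work to ours is that of Ho et al.~\cite{ita} and Yang, Ho and Huang~\cite{yhh} on small feedback links. Theorem~1 of~\cite{yhh} is an upper bound that includes the capacities of some feedback links. It is attained in~\cite{yhh} on four-node networks with one feedback link of capacity $b$, provided that all upstream links have the same capacity $a$, all downstream links have the same capacity $c<a$, and $b$ is below a threshold.

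In this paper we strengthen both results. Theorem~\ref{thm:bound} is an upper bound for general acyclic networks that contains the bound of~\cite{yhh} and can be smaller by a factor arbitrarily close to $z$. Theorem~\ref{thm:cap} gives the capacity of the four-node network with one feedback link, with no condition on $z$ or on the sizes of the links. This capacity can be strictly below all the bounds of~\cite{kim,yhh}. We do not determine the capacity when there are several small feedback links.

\section{Preliminary}
We use the model of~\cite{kim,yhh}. A network is a directed acyclic graph $\mathcal G=(\mathcal V,\mathcal E)$ with source $s$ and sink $u$. Link $l$ has a positive integer capacity $r(l)$, and $r(S)$ is the total capacity of a set $S$ of links. In a code of block length $N$, link $l$ carries one of $q^{Nr(l)}$ values. Links transmit in topological order, and each node sends functions of what it has received. The adversary knows the code and the message, and chooses the outputs of a set of links that is fixed during the block. Some links may be declared reliable and unbounded. These cannot be attacked.

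\begin{definition}
A code with message set $\cM$ is $z$-error correcting if the sink recovers the message whenever at most $z$ links are attacked. Its rate is $N^{-1}\log_q|\cM|$. The capacity is the supremum of the rates of such codes. We assume $z\ge1$.
\end{definition}

Let $s\in P\subset\mathcal V$ and $u\notin P$. The cut $Q$ is the set of \emph{forward} links, from $P$ to $\mathcal V\setminus P$, and $Q^R$ is the set of \emph{feedback} links, from $\mathcal V\setminus P$ to $P$. We only use cuts that no unbounded link crosses. A link $l$ is \emph{upstream} of another link $l'$, and $l'$ is \emph{downstream} of $l$, if a directed path begins with $l$ and ends with $l'$. We add the word \emph{directly} if some such path has no other link in $Q\cup Q^R$.

A \emph{run} is an execution of the code on one message, with the outputs of some links \emph{forced} to chosen values. If only links of $Q\cup Q^R$ are forced, then:
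\begin{itemize}
\item[(F1)] the input of a forward link is a function of the message and the outputs of the feedback links upstream of it;
\item[(F2)] the input of a feedback link is a function of the outputs of the forward links directly upstream of it;
\item[(F3)] what the sink sees is a function of the outputs on $Q$.
\end{itemize}
We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$.

\section{New upper bound}
The bound of~\cite{yhh} looks for two error-free runs with the same feedback. We instead let the adversary assemble the received word from pieces of $k$ independent codewords. A feedback value must then describe all $k$ pieces, so for one of them it is worth at most a $1/k$ share of the feedback capacity.

Fix a cut $Q$ and disjoint sets $Z,Y\subset Q$. For $S\in\{Z,Y\}$, let $W_S$ consist of the feedback links that are directly downstream of a link of $S$ and upstream of a link of $Q\setminus S$. Let $U$ consist of the links of $Q\setminus Z$ that are directly upstream of a link of $W_Z$.

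\begin{theorem}\label{thm:bound}
Let $Z_1,\dots,Z_k$ be a partition of $Z$. Suppose that
\begin{itemize}
\item[(a)] $|Z|\le z$, and $|Y|+|Z\setminus Z_i|\le z$ for every $i$;
\item[(b)] no link of $Y$ is directly upstream of a link of $W_Z$, and no link of $Z$ is directly upstream of a link of $W_Y$;
\item[(c)] if $k\ge2$, no link of $Z\cup U$ is downstream of a link of $Z$.
\end{itemize}
Then the capacity is at most
\[
r\bigl(Q\setminus(Z\cup Y)\bigr)+r(W_Y)+\frac1k\,r(W_Z).
\]
\end{theorem}

For $k=1$ this is \cite[Theorem~1]{yhh}. The next lemma is the confusion argument of that theorem, stated for runs that may already contain errors.

\begin{lemma}\label{lem:swap}
Assume (b). Let $\omega,\omega'$ be runs that force only forward links and have the same outputs on $Q\setminus(Z\cup Y)$, $W_Z$ and $W_Y$. If $\omega$ is modified by forcing $Z$ to its outputs in $\omega'$, the outputs on $Q\setminus Z$ do not change. Likewise, if $\omega'$ is modified by forcing $Y$ to its outputs in $\omega$, the outputs on $Q\setminus Y$ do not change.
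\end{lemma}
\begin{IEEEproof}
By symmetry it is enough to prove the first statement. We show by induction in topological order that nothing changes on the links of $Q\setminus Z$ or on the feedback links upstream of them. For a link of $Q\setminus Z$ this follows from (F1). Let $l$ be one of the feedback links. If $l\notin W_Z$, all forward links directly upstream of $l$ are in $Q\setminus Z$, and (F2) applies. If $l\in W_Z$, then by (b) each of them is in $Z$ or in $Q\setminus(Z\cup Y)$, and so has the same output as in $\omega'$. Hence $l$ carries its value in $\omega'$, which is also its value in $\omega$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bound}]
Take a $z$-error correcting code with message set $\cM$, and put $\theta=q^N$. We first find an index $i$, a set $\cM'\subset\cM$ with
\begin{equation}\label{eq:large}
|\cM'|\ge|\cM|\,\theta^{-r(U)-r(W_Z)/k},
\end{equation}
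and a run $\omega(M)$ on each $M\in\cM'$, such that these runs force only $Z\setminus Z_i$ and all agree on $U\cup W_Z$. If $k=1$, we take error-free runs and use the pigeonhole principle.

Let $k\ge2$. Choose $\cM_0\subset\cM$, of size at least $|\cM|\theta^{-r(U)}$, on which the error-free values on $U$ are constant. Let $x_i(M)$ be the error-free value on $Z_i$. By (c), forcing links of $Z$ changes neither the values on $U$ nor the inputs on $Z$. So by (F2), in any run on a message of $\cM_0$ that forces only links of $Z$, the value on $W_Z$ is a fixed function $F(v_1,\dots,v_k)$ of the outputs $v_i$ on the sets $Z_i$.

Draw $M_1,\dots,M_k$ independently and uniformly from $\cM_0$. Some value $f$ satisfies
\[
\Pr\bigl[F(x_1(M_1),\dots,x_k(M_k))=f\bigr]\ge\theta^{-r(W_Z)}.
\]
Let $\cM_i$ be the set of $M\in\cM_0$ for which there is a $v$ with $F(v)=f$ and $v_i=x_i(M)$. The event above implies $M_i\in\cM_i$ for all $i$, so its probability is at most $\prod_i(|\cM_i|/|\cM_0|)$. Therefore $|\cM_i|\ge|\cM_0|\theta^{-r(W_Z)/k}$ for some $i$. Put $\cM'=\cM_i$. For $M\in\cM'$, choose such a $v$ and let $\omega(M)$ force $Z_j$ to $v_j$ for each $j\ne i$. This run has output $v$ on $Z$ and value $f$ on $W_Z$, as required.

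Now suppose that for distinct $M,M'\in\cM'$ the runs $\omega(M)$ and $\omega(M')$ also agree on $Q\setminus(Z\cup Y\cup U)$ and on $W_Y$. The two modified runs of Lemma~\ref{lem:swap} then have the same outputs on all of $Q$. The first forces only $Z$, and the second only $Y\cup(Z\setminus Z_i)$. By (a) and (F3), the code is not $z$-error correcting. This contradiction gives
\[
|\cM'|\le\theta^{\,r(Q\setminus(Z\cup Y\cup U))+r(W_Y)}.
\]
Since $U\subset Q\setminus(Z\cup Y)$ by (b), the theorem follows from \eqref{eq:large}.
\end{IEEEproof}

\emph{Example 1.} Let $z\ge2$ and $\ell>2z$. Take nodes $s,A,B,u$ and reliable unbounded links $s\to B$ and $A\to u$. Add $z$ links $s\to A$ of capacity $\ell$, $\ell$ unit links $A\to B$, and $2z+1$ links $B\to u$, one of capacity $\ell$ and the others of capacity $1$. The only finite cut has $P=\{s,B\}$.

Every bound with $k=1$ is at least $\ell$. Indeed, either a link $s\to A$ is counted, or it lies in $Z$ or $Y$ and then all the feedback links are counted. Now let $Z$ be the set of links $s\to A$, split into $k=z$ singletons, and let $Y$ consist of the large link $B\to u$. Theorem~\ref{thm:bound} gives $2z+\ell/z$. The ratio of the two bounds approaches $z$ as $\ell\to\infty$.

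The weight $1/z$ cannot be lowered here, because the capacity is at least $(\ell-2z)/z$. The source sends a copy of the message on each link to $A$, and $A$ passes the received copies to $B$ with a $z$-error correcting MDS code. Node $B$ sends the message on its large link. On all its links it sends the index of an intact copy, or a notice that there is none, which the sink recovers by majority. If no copy is intact, all $z$ errors have been spent and the large link is correct.

\section{Preliminary for the achievable strategy}
From now on we consider the \emph{four-node network with one feedback link}. It has nodes $s,A,B,u$, reliable unbounded links $s\to B$ and $A\to u$, and the following links, any of which may be attacked:
\begin{itemize}
\item $n$ \emph{upstream} links $s\to A$, of capacities $a_1\ge\dots\ge a_n$;
\item one feedback link $A\to B$, of capacity $b$;
\item $m$ \emph{terminal} links into $u$, of capacities $c_1\ge\dots\ge c_m$. Each is either a \emph{downstream} link $B\to u$ or a \emph{direct} link $s\to u$.
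\end{itemize}
The networks of~\cite{yhh} have no direct links. We allow them for the sake of Corollary~\ref{cor:cut}. Let $Q$ be the set of upstream and terminal links, and put
\[
\alpha(k)=\sum_{i>k}a_i,\qquad\gamma(k)=\sum_{j>k}c_j.
\]
Let $SB1$ be the minimum of $r(Q\setminus S)$ over the sets $S\subset Q$ of at most $2z$ links that contain either no upstream link or every downstream link. Let
\begin{align*}
SB2&=\min_{0\le k\le2z-2}\{\alpha(k)+\gamma(2z-2-k)\},\\
SB3&=\min_{0\le k\le\max\{z-1,1\}}\{\alpha(k)+\gamma(2z-1-k)\},\\
SB4&=\min_{0\le k\le z}\{\alpha(k)+\gamma(2z-k)\}+b,\\
SB5&=\begin{cases}\alpha(2)+\gamma(1)+b/2&\text{if }z=2,\\ \infty&\text{otherwise.}\end{cases}
\end{align*}
The first three bounds come from~\cite{kim} and the fourth from~\cite{ita,yhh}. We keep the names used in~\cite{yhh}.

\begin{theorem}\label{thm:cap}
For every $z\ge1$ and all positive integer link capacities, the capacity of the four-node network with one feedback link is
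\[
R=\min\{SB1,SB2,SB3,SB4,SB5\}.
\]
\end{theorem}

\emph{Example 2.} Let $z=2$ and $b=3$, with upstream capacities $4,4$, downstream capacities $2,1,1$ and no direct links. The five bounds are $4,4,5,4$ and $7/2$, so the capacity is $7/2$. The bounds of~\cite{kim,yhh} are sums of link capacities. They are therefore integers, and none is tight here.

If $z=2$ and $c_1=c_2$, then $SB5$ is the average of the terms $k=2$ of $SB2$ and $SB4$, and is redundant. In particular, it plays no role in the family of~\cite{yhh}. The tight conditions of~\cite{yhh} describe the part of that family where $SB4$ is the smallest bound.

\begin{corollary}\label{cor:cut}
Suppose that a cut of an acyclic network has exactly one feedback link. Call a forward link upstream or downstream if it is upstream or downstream of that link, and direct otherwise. Then the capacity is at most the corresponding value of $R$. No smaller bound holds for all networks having a cut with these capacities and types of links.
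\end{corollary}
\begin{IEEEproof}
By (F1)--(F3), any $z$-error correcting code for the network can be simulated on the four-node network with the same cut. That network has capacity $R$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:cap}]
To \emph{equalize} a link in two runs is to force it, in one of them, to the output it has in the other. We equalize links in topological order, and for each link we may choose which run pays for the error.

{\bf SB1.} If the rate exceeds $r(Q\setminus S)$, two messages have error-free runs that agree on $Q\setminus S$. Equalize $S$, with at most $z$ errors in each run. No link of $Q\setminus S$ is downstream of a link of $S$, so the sink sees the same in both runs.

{\bf SB2.} Force the feedback link to a constant, so that all forward inputs depend only on the message. If the rate exceeds the $k$th term, two messages agree outside the $k$ largest upstream links and the $2z-2-k$ largest terminal links. Equalize these with $z-1$ further errors in each run.

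{\bf SB3.} Let $k\le z-1$. If the rate exceeds the $k$th term, two error-free runs agree on $Q$ outside the $k$ largest upstream links and the $2z-1-k$ largest terminal links. In the first run, equalize these upstream links and force the feedback link to its error-free value. No terminal input changes, and the remaining $(z-1-k)+z$ errors equalize the terminal links. If $z=k=1$, force the largest upstream link to a constant. The other forward links must then determine the message.

{\bf SB4.} Apply Theorem~\ref{thm:bound} with a partition into one part. Put the $k$ largest upstream links in $Z$, and divide the $2z-k$ largest terminal links between $Z$ and $Y$ so that $|Z|,|Y|\le z$. Then $W_Y=\emptyset$ and $r(W_Z)\le b$.

{\bf SB5.} Let $z=2$. If $n\le1$, then $SB3\le\gamma(2)\le SB5$. Otherwise apply Theorem~\ref{thm:bound} with the two largest upstream links as $Z_1,Z_2$ and the largest terminal link as $Y$.
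\end{IEEEproof}

The rest of the paper shows that $R$ is achievable. Doubling all capacities only rescales the block length, so we may assume that they are even. Then $R$ is an integer.

Put $c_j=0$ for $j>m$, and $d_j=c_{2z+1-j}$ for $j\in[2z]$. Thus $0\le d_1\le\dots\le d_{2z}$. Define $\rho=\gamma(2z)$ and
\[
h(k)=\gamma(2z-k)-\rho=d_1+\dots+d_k,\qquad0\le k\le2z.
\]
The function $h$ is nondecreasing, and
\begin{equation}\label{eq:super}
h(k)+h(k')\le h(k+k')\quad\text{if }k+k'\le2z.
\end{equation}
All five bounds are at least $\rho$, and $SB1\le\alpha(0)+\rho$. Hence $\nu=\alpha(0)+\rho-R$ lies between $0$ and $\alpha(0)$. We identify the upstream links with $[n]$, and for $Z\subset[n]$ we put
\[
w(Z)=(r(Z)-\nu)^+,\qquad w_i=w(\{i\}).
\]
For a set $Y$ of terminal links, let $\bar c(Y)$ be the total capacity of the other terminal links.

\begin{lemma}\label{lem:w}
If $Y$ contains every downstream link and $|Z|+|Y|\le2z$, then
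\begin{equation}\label{w1}
\rho+w(Z)\le\bar c(Y).
\end{equation}
Moreover,
\begin{align}
w(Z)&\le h(|Z|+2)&&\text{if }|Z|\le2z-2,\label{w2}\\
w(Z)&\le h(|Z|+1)&&\text{if }|Z|\le\max\{z-1,1\},\label{w3}\\
w(Z)&\le h(|Z|)+b&&\text{if }|Z|\le z,\label{w4}\\
w(Z)&\le h(3)+b/2&&\text{if }|Z|=z=2.\label{w5}
\end{align}
\end{lemma}
\begin{IEEEproof}
Each inequality holds if $w(Z)=0$. Otherwise
\[
\rho+w(Z)=R-r([n]\setminus Z)\le R-\alpha(|Z|).
\]
The equality and $R\le SB1$, with $S=Z\cup Y$, give \eqref{w1}. The inequality and $R\le SB2,\dots,SB5$ give \eqref{w2}--\eqref{w5}.
\end{IEEEproof}

\section{Encode}
All vector spaces are over $\QQ$. We will ask linear maps to have the largest possible rank on each of finitely many subspaces. Each such condition fails only inside the zero set of a nonzero polynomial in the matrix entries, so they can all be met at once. We call such a choice \emph{generic}.

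Let $X=\bigoplus_{i\in[n]}X_i$ with $X_i=\QQ^{a_i}$, and write $X_Z=\bigoplus_{i\in Z}X_i$. The upstream code $\cC\subset X$ is the kernel of a generic map $X\to\QQ^\nu$. Thus
\[
\dim\cC=R-\rho,\qquad\dim(\cC\cap X_Z)=w(Z).
\]

We next design the feedback. A received word may be explained by an error on any one of several links, and node $A$ cannot tell which. Its feedback must serve all these explanations at once. Let $\cK$ be the family of subsets of $[n]$ of size at most one. A \emph{mode} is a subfamily $J\subset\cK$. Put
\[
\cC_J=\bigcap_{K\in J}(\cC+X_K),
\]
with $\cC_J=X$ if $J$ is empty. Given a linear map $H_J:X\to\QQ^b$, put $\cN_J=\cC_J\cap\ker H_J$ and
\[
\Delta_J(K,Z)=\cC\cap\bigl(X_K+(\cN_J\cap X_Z)\bigr).
\]
This space will measure the uncertainty that errors on $Z$ can create while appearing to be confined to $K$.

\begin{lemma}\label{lem:H}
For every mode $J$ there is a map $H_J$ such that
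\[
\dim\Delta_J(K,Z)\le h(|Z|+|K|)
\]
whenever $K\in J$, $K\subset Z\subset[n]$ and $|Z|\le z$.
\end{lemma}
\begin{IEEEproof}
Let $I=\{i:\{i\}\in J\}$ and $t=\dim\cC_J-\dim\cC$. For every $Z$,
\begin{equation}\label{eq:t}
\dim(\cC_J\cap X_Z)\le w(Z)+t.
\end{equation}
For $j\in I$ we have $\cC\subset\cC_J\subset\cC+X_j$. Hence $\cC_J=\cC+(\cC_J\cap X_j)$, and $\dim(\cC_J\cap X_j)=w_j+t$. The sum of the spaces $\cC_J\cap X_j$ is direct, so \eqref{eq:t} gives
\begin{equation}\label{eq:star}
w_i+\sum_{j\in G}(w_j+t)\le w(G\cup\{i\})
\end{equation}
for $i\in I$ and $G\subset I\setminus\{i\}$.

Let $\sigma=\max\{d_3,b/2\}$ if $z=2$, and $\sigma=d_{z+1}$ otherwise. For $j\in I$, choose a subspace $\cP_j\subset\cC_J\cap X_j$ of dimension
\[
p_j=(w_j+t-\sigma)^+.
\]
For $j\notin I$, let $\cP_j=0$ and $p_j=0$. Write $\cP=\bigoplus_j\cP_j$ and $p(Z)=\sum_{j\in Z}p_j$. Let $H_J$ be the quotient map $X\to X/\cP$ followed by a generic map to $\QQ^b$. The space $\cC_J\cap X_Z$ meets $\cP$ in dimension $p(Z)$, so
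\begin{align}
\dim(\cN_J\cap X_Z)&=\max\{p(Z),\dim(\cC_J\cap X_Z)-b\}\nonumber\\
&\le\max\{p(Z),\,w(Z)+t-b\}.\label{eq:N}
\end{align}

{\bf Case 1:} $K=\emptyset$. Then $\cC_J=\cC$ and $t=0$. By \eqref{w3}, $w_j\le d_1+d_2$. Since $\sigma\ge d_2$, we get $p_j\le d_1$, and so $p(Z)\le h(|Z|)$. The claim follows from \eqref{eq:N} and \eqref{w4}.

{\bf Case 2:} $K=\{i\}$ and $|Z|\le\max\{z-1,1\}$. Since $\Delta_J(K,Z)\subset\cC\cap X_Z$, the claim follows from \eqref{w3}.

{\bf Case 3:} $K=\{i\}$ and $|Z|=z\ge2$. Map $\Delta_J(K,Z)$ to $X/X_i$. The kernel has dimension $w_i$. The image lies in the image of $\cN_J\cap X_Z$, a space that contains $\cP_i\subset X_i$. By \eqref{eq:N} and $w_i+t-p_i\le\sigma$,
\begin{align*}
\dim\Delta_J(K,Z)&\le w_i+\dim(\cN_J\cap X_Z)-p_i\\
&\le\max\{w_i+p(G),\,w(Z)-b+\sigma\},
\end{align*}
where $G=\{j\in Z\setminus\{i\}:p_j>0\}\subset I$. The second term is at most $h(z+1)$, by \eqref{w4} if $\sigma=d_{z+1}$, and by \eqref{w5} if $z=2$ and $\sigma=b/2$.

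It remains to bound the first term by $h(z+1)$. By \eqref{eq:star}, every $G'\subset G$ satisfies
\begin{equation}\label{eq:G}
w_i+p(G')\le w(G'\cup\{i\})-|G'|\sigma.
\end{equation}
If $|G|\le z-2$, then \eqref{eq:G} and \eqref{w3} give $w_i+p(G)\le h(z)$. If $|G|=1$ and $z=2$, then \eqref{eq:G} and \eqref{w5} give $w_i+p(G)\le h(3)$. Finally let $|G|=z-1$ and $z\ge3$, and pick $j\in G$. By \eqref{eq:G} and \eqref{w3},
\begin{align*}
w_i+p(G\setminus\{j\})&\le h(z)-(z-2)\sigma\le h(z)-\sigma,\\
p_j&\le h(3)-\sigma\le2\sigma,
\end{align*}
where the last step uses $h(3)\le3d_{z+1}$. The sum is at most $h(z)+\sigma=h(z+1)$.
\end{IEEEproof}

Fix these maps $H_J$. Let $\mathcal F$ be the finite family consisting of the subspaces $\cC\cap X_Z$, the subspaces $\Delta_J(K,Z)$, and all sums of two of these. The message space is $V=\cC\oplus V_0$ with $V_0=\QQ^\rho$, and has dimension $R$. Choose maps $L_j:V\to\QQ^{c_j}$, $j\in[m]$, jointly generic, so that:
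\begin{itemize}
\item[(L)] if $\Delta\in\mathcal F$ and $\rho+\dim\Delta\le\bar c(Y)$, then $(L_j)_{j\notin Y}$ is injective on $\Delta\oplus V_0$.
\end{itemize}
After scaling, all $H_J$ and $L_j$ are given by integer matrices. Fix a basis of $V$ consisting of integer vectors.

Let $T$ be a large integer. A message is a matrix $M=(M_1,\dots,M_T)$ made of $T$ \emph{sub-blocks} of $T$ columns each. Each column is a combination of the basis vectors with coefficients in $[T]$, so there are $T^{RT^2}$ messages. Let $x=(x_1,\dots,x_T)$ be the $\cC$-component of $M$. Its entries are at most $\Gamma T$ in absolute value, for a constant $\Gamma$.

Upstream link $i$ carries the $a_i$ rows of $x$ that belong to $X_i$. Terminal link $j$ carries $L_jM$. The source also passes $M$ to $B$, which adds to every downstream link the header described next.

\section{Encoding error signaling}
When an error is noticed, node $B$ discloses one affected sub-block, at negligible cost. This idea comes from the guess-and-forward strategy of~\cite{kim} and the claim messages of~\cite{yhh}. We also compare inner products of rows, as is done in polytope codes~\cite{ktt} in the form given by Fan, Kosut and Wagner~\cite{fkw}.

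\subsection{Error signaling procedure}
If an upstream link delivers anything other than an integer matrix of the right shape with entries bounded by $\Gamma T$, node $A$ reads it as zero. Let $\hat x=(\hat x_1,\dots,\hat x_T)$ be the matrix that $A$ obtains, and let $e=\hat x-x$. Node $A$ passes $\hat x$ to the sink. On the feedback link it sends:
\begin{enumerate}
\item the mode $J$, consisting of those $K\in\cK$ for which all columns of $\hat x$ lie in $\cC+X_K$;
\item for each $K\in\cK\setminus J$, the index of a sub-block of $\hat x$ that has a column outside $\cC+X_K$;
\item the matrices $H_J\hat x_\tau$ and $\hat x_\tau\hat x_\tau^{\top}$, for all $\tau\in[T]$.
\end{enumerate}

Node $B$ works with the feedback as received, and replaces a malformed one by a fixed well-formed one. It \emph{marks} the sub-blocks named in item 2. For $K\in J$, sub-block $\tau$ \emph{passes the test for $K$} if
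\begin{itemize}
\item[(T1)] all columns of $H_J\hat x_\tau-H_Jx_\tau$ lie in $H_J(\cC_J\cap X_K)$;
\item[(T2)] $\hat x_\tau\hat x_\tau^{\top}$ and $x_\tau x_\tau^{\top}$ are equal after the rows and columns belonging to $X_K$ are deleted.
\end{itemize}
For each $K\in J$, node $B$ also marks the first sub-block that fails the test for $K$, if there is one. The \emph{header} is the list of pairs $(\tau,x_\tau)$ for the marked sub-blocks, of which there are at most $n+1$.

\subsection{Error signal analysis}
\begin{lemma}\label{lem:mark}
Suppose that the feedback link is not attacked, and let $Z$ be the set of attacked upstream links. Let $K\in\cK$ with $K\subset Z$, and suppose that the columns of $e_\tau$ lie in $X_K$ for every marked $\tau$. Then $K\in J$, every sub-block satisfies (T2) for $K$, and all columns of $e$ lie in $X_K+(\cN_J\cap X_Z)$.
\end{lemma}
\begin{IEEEproof}
If $K\notin J$, some marked $\hat x_\tau=x_\tau+e_\tau$ has a column outside $\cC+X_K$, contrary to the hypothesis. So $K\in J$.

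All columns of $\hat x$ and $x$, and hence of $e$, lie in $\cC_J$. Therefore a sub-block whose error columns lie in $X_K$ passes the test for $K$, and in particular every marked sub-block does. The first failing sub-block would have been marked, so none fails. By (T1), each column of $e$ lies in $X_K+\cN_J$. It also lies in $X_Z$. As $X_K\subset X_Z$, it lies in $X_K+(\cN_J\cap X_Z)$.
\end{IEEEproof}

The next lemma is the purpose of (T2). It prevents errors on disjoint sets of links from cancelling each other under a linear map.

\begin{lemma}\label{lem:gram}
Let $y,f,f'$ be real matrices of the same shape, such that no row is nonzero in both $f$ and $f'$. If
\[
(y-f)(y-f)^{\top}=yy^{\top}=(y-f')(y-f')^{\top},
\]
then the row spaces of $f$ and $f'$ meet only in $0$.
\end{lemma}
\begin{IEEEproof}
The first equality says that
\begin{equation}\label{eq:gram}
ff^{\top}=fy^{\top}+yf^{\top}.
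\end{equation}
If row $j$ of $f$ is zero, then column $j$ of \eqref{eq:gram} shows that row $j$ of $y$ is orthogonal to all rows of $f$. The same holds for $f'$. Each row is zero in $f$ or in $f'$, so a row vector $v$ in both row spaces satisfies $vy^{\top}=0$. Write $v=\mu f$. Then \eqref{eq:gram} gives $vv^{\top}=2vy^{\top}\mu^{\top}=0$.
\end{IEEEproof}

\subsection{Summary of the overhead}
The matrices $x$, $H_J\hat x$ and $L_jM$ have integer entries of size $O(T)$, and each finite link $l$ carries $r(l)T^2$ of these entries. The $T$ matrices $\hat x_\tau\hat x_\tau^{\top}$ have fixed dimensions and entries of size $O(T^3)$. Together with the mode and the indices they take $O(T\log T)$ bits, and so does the header. All capacities are positive, so a block length
\[
N=(1+o(1))\,T^2\log_qT
\]
suffices. The rate therefore tends to $R$ as $T\to\infty$.

\section{Decoding}
The sink outputs a message that explains its observation with at most $z$ attacked links. We show that there is only one such message.

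Suppose that runs on $M$ and $M'$ give the sink the same observation, and in particular the same $\hat x$. In the first run, let $Z$ and $Y$ be the sets of attacked upstream and terminal links. Let $\varphi=1$ if the feedback link is attacked and $\varphi=0$ otherwise, so that $|Z|+|Y|+\varphi\le z$. Primes denote the same objects in the second run. Put
\[
K=Z\cap Z',\qquad\lambda=|Z|+|Z'|+\varphi+\varphi',
\]
and $L=(L_j)_{j\notin Y\cup Y'}$. Then
\[
L(M'-M)=0,\qquad x'-x=e-e',
\]
and the columns of $x'-x$ lie in $\cC\cap X_{Z\cup Z'}$. Since $|Y\cup Y'|\le2z-\lambda$, we have $\bar c(Y\cup Y')\ge\rho+h(\lambda)$. So (L) gives:
\begin{itemize}
\item[(L$'$)] if $\Delta\in\mathcal F$ and $\dim\Delta\le h(\lambda)$, then $L$ is injective on $\Delta\oplus V_0$.
\end{itemize}
In particular, $M=M'$ if the columns of $x'-x$ lie in such a $\Delta$.

{\bf Case 1:} $|K|+\varphi+\varphi'\ge2$. Then $|Z\cup Z'|\le\lambda-2$. By \eqref{w2}, the space $\cC\cap X_{Z\cup Z'}$ has dimension at most $h(\lambda)$, and so $M=M'$.

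{\bf Case 2:} $Y\cup Y'$ contains every downstream link. By \eqref{w1} and (L), the map $L$ is injective on $(\cC\cap X_{Z\cup Z'})\oplus V_0$, and so $M=M'$.

From now on neither case holds. Then $K\in\cK$, and some downstream link is intact in both runs, so the two headers are equal. For each marked $\tau$ we get $x_\tau=x'_\tau$. Hence $e_\tau=e'_\tau$, and the columns of this matrix lie in $X_Z\cap X_{Z'}=X_K$. Thus Lemma~\ref{lem:mark} applies, with this $K$, to each run whose feedback link is intact. Let $J$ be the mode that $A$ computes from $\hat x$.

{\bf Case 3:} $\varphi+\varphi'=1$. Say $\varphi=1$. Then $K=\emptyset$ and $|Z|\le z-1$. Lemma~\ref{lem:mark}, applied to the second run, shows that $\emptyset\in J$. So the columns of $\hat x$ lie in $\cC$, and those of $e$ lie in $\cC\cap X_Z$. The lemma also puts the columns of $e'$ in $\Delta_J(\emptyset,Z')$. The columns of $x'-x$ therefore lie in $(\cC\cap X_Z)+\Delta_J(\emptyset,Z')$. By \eqref{w3}, Lemma~\ref{lem:H} and \eqref{eq:super}, this space has dimension at most
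\[
h(|Z|+1)+h(|Z'|)\le h(\lambda).
\]
Hence $M=M'$.

{\bf Case 4:} $\varphi=\varphi'=0$. Lemma~\ref{lem:mark} applies to both runs, and $K\in J$. Let $\Delta=\Delta_J(K,Z)$ and $\Delta'=\Delta_J(K,Z')$. By Lemma~\ref{lem:H}, each has dimension at most $h(\lambda)$. By (L$'$), $L$ is injective on $\Delta\oplus V_0$ and on $\Delta'\oplus V_0$. Both spaces contain
\[
D=(\cC\cap X_K)\oplus V_0.
\]

Choose a linear map $\Lambda:X\to\cC$ that vanishes on $X_K$ and satisfies $\Lambda v-v\in X_K$ for all $v\in\cC+X_K$. To obtain one, write $\cC+X_K=\cC_0\oplus X_K$ with $\cC_0\subset\cC$, project onto $\cC_0$, and extend linearly to $X$.

Fix $\tau$, and put $g=\Lambda e_\tau$ and $g'=\Lambda e'_\tau$. The columns of $e_\tau$ and $e'_\tau$ lie in $\cC+X_K$. So by Lemma~\ref{lem:mark}, the columns of $g$ lie in $\Delta$ and those of $g'$ lie in $\Delta'$. The columns of $(x'_\tau-x_\tau)-(g-g')$ lie in both $\cC$ and $X_K$. Hence
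\begin{equation}\label{eq:D}
M'_\tau-M_\tau-(g-g')\text{ has all its columns in }D.
\end{equation}
Let $\pi$ be a linear map on the target space of $L$ with kernel $L(D)$. Applying $\pi L$ to \eqref{eq:D} gives $\pi Lg=\pi Lg'$.

Let $y,f,f'$ be obtained from $\hat x_\tau,e_\tau,e'_\tau$ by deleting the rows that belong to $X_K$. The sets $Z\setminus K$ and $Z'\setminus K$ are disjoint, and (T2) holds in both runs, so these matrices satisfy the hypotheses of Lemma~\ref{lem:gram}. Since $\Lambda$ vanishes on $X_K$, the rows of $\pi Lg=\pi L\Lambda e_\tau$ lie in the row space of $f$. Likewise, the rows of $\pi Lg'$ lie in the row space of $f'$. Therefore
\[
\pi Lg=\pi Lg'=0.
\]
Thus $L$ maps each column of $g$ into $L(D)$. As $L$ is injective on $\Delta\oplus V_0$, which contains both that column and $D$, the column lies in $D$. The same holds for $g'$. By \eqref{eq:D}, the columns of $M'_\tau-M_\tau$ lie in $D$. They also lie in the kernel of $L$, so they are zero. Since $\tau$ was arbitrary, $M=M'$.

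The code is therefore $z$-error correcting for every $T$, and its rate tends to $R$. This completes the proof of Theorem~\ref{thm:cap}.

\end{document}
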